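# Integral Quadratic Constraints Are Lossless for Size-Independent Performance of Identical Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of identical linear agents that interact through a given nonlinear coupling, which may be dynamic or uncertain. Integral quadratic constraints yield performance bounds that do not depend on the network size. We prove that these bounds are exact. Assume that the agent is bounded on an exponentially weighted $\mathcal L_2$ space, that its transmitted output is subject to noise, and that the coupling forces span a dense subspace. Then the worst-case gain over all undirected unweighted graphs, with no bound on the degree, equals the best bound that a linear multiplier certifies for a single agent. This holds even if the coupling is one known function. We determine all time-invariant multipliers of several scalar couplings. For a class of source-seeking formations, the non-causal, causal and anti-causal Zames–Falb tests and the circle criterion give the exact size-independent convergence rates when links are fixed, can fail, can join, or can do either, respectively. In the non-causal case, the normalization of the multiplier used in earlier continuous-time work has to be relaxed.

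**Index Terms:** robust control, cooperative control, integral quadratic constraints, converse theorems.

## I. Introduction

A cooperative control law should come with guarantees that hold for any number of agents. Such guarantees are usually obtained by describing the coupling with an integral quadratic constraint (IQC) [2] and verifying a complementary inequality for one agent. Passivity-based design [4], [5] is the simplest instance.

Datar, Hespe and Werner [1] apply this approach to source-seeking vehicles with exponentially weighted Zames–Falb (ZF) multipliers [3]. They obtain size-independent rate estimates, compare four classes of multipliers, and assess conservatism on examples. This raises the question of how much is lost when a nonlinear network is replaced by a quadratic inequality for one agent. We show that, for identical linear agents with noisy outputs on graphs of arbitrary degree, nothing is lost if all multipliers of the coupling are admitted.

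### A. Related Work and Contributions

For linear coupling, the network decomposes along Laplacian eigenvectors [6]. Exactness then amounts to the losslessness of scalings for one repeated real parameter [7]. Nonlinear couplings admit no such decomposition.

Known converse results for IQCs enlarge the uncertainty. The results in [8], [9] concern all signals or operators that satisfy given quadratic constraints. Closest to our work, Kharitenko and Scherer [10] show that the discrete-time ZF test is necessary for a uniform gain bound if the nonlinearity ranges over all slope-restricted gradients in all dimensions. For a single scalar loop in discrete time, the test is not necessary [11]. In our result the coupling is prescribed, only the graph is varied, and the exact value of the gain is obtained.

Several ingredients have precedents. The reduction to time-invariant multipliers appears for the ZF class in [12]. Characterizations of multipliers for monotone maps go back to [13]. Exponentially weighted multipliers are studied in [14], [15], and the two-sided normalization (9) has a discrete-time counterpart in [16]. Causal multipliers for gains with a one-sided rate bound are classical [17], as is the failure of dynamic ZF multipliers for increments [18]. Our graph construction is a lattice version of Stein's integration-by-parts identity.

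The contributions are as follows.

1. Theorem 1 shows that the worst-case gain over all graphs equals the best IQC bound. It covers identical bounded linear agents and arbitrary couplings, under the regularity Assumptions 1 and 2.
2. Theorem 3 lists all time-invariant multipliers for several scalar static couplings. Corollary 4 draws conclusions that do not mention multipliers. For instance, a saturation is a worst odd monotone coupling for the $\mathcal L_2$ gain.
3. Theorem 5 gives the exact size-independent convergence rates of the formations in Section III-B. Each of the four multiplier classes compared in [1] corresponds to one type of link behavior, once the non-causal class is enlarged.

## II. Notation

Fix $\alpha\ge0$. Let $\mathcal H$ be the real Hilbert space of signals on $[0,\infty)$ with inner product
$$\langle a,b\rangle=\int e^{2\alpha t}a(t)^Tb(t)\,dt$$
and norm $\|\cdot\|$. Signal dimensions are clear from the context, and signals are extended by zero to $t<0$. We write $|\cdot|$ for the Euclidean norm, $1_A$ for an indicator function, and $S_\tau$ for the delay by $\tau$. The rank-one operator $v\mapsto\langle y,v\rangle u$ is denoted by $u\otimes y$. For a matrix $X$, let $\operatorname{He}X=(X+X^*)/2$.

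An *LTI multiplier* is a bounded linear operator on $\mathcal L_2(\mathbb R,e^{2\alpha t}dt)$ that commutes with all shifts. It need not be causal. It is represented by a transfer function $M(s)$ that is essentially bounded on the line $\operatorname{Re}s=-\alpha$.

As in [1], $\mathcal S(m,L)$ is the set of $m$-strongly convex functions with $L$-Lipschitz gradient.

## III. Problem Setup

### A. Networks with an Arbitrary Coupling

Each agent is described by
$$y_i=G_{yu}u_i+G_{yd}d_i,\qquad e_i=G_{eu}u_i+G_{ed}d_i, \tag{1}$$
where the four operators are linear and bounded on $\mathcal H$. Here $u_i$ is the coupling force, $y_i$ the transmitted output, $d_i$ the disturbance and $e_i$ the performance output.

A *coupling* is any set $\Delta$ of pairs $(z,w)$ of signals in $\mathcal H$. It may be the graph of one operator, or the union of the graphs of a family of operators.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph with an orientation of each edge and with weights $c_{ij}\ge0$. A *trajectory* is a collection of signals in $\mathcal H$ that satisfies (1) and
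$$(y_i-y_j,w_{ij})\in\Delta\quad\forall(i,j)\in\mathcal E,\qquad
u_i=\sum_{(j,i)\in\mathcal E}c_{ji}w_{ji}-\sum_{(i,j)\in\mathcal E}c_{ij}w_{ij}. \tag{2}$$
The interaction is undirected, since each edge exerts opposite forces on its two ends. The orientation is irrelevant if $\Delta=-\Delta$. The graph is *unweighted* if all $c_{ij}=1$.

The data are *time-invariant* if, for every $\tau\ge0$, the operators in (1) commute with $S_\tau$ and $(z,w)\in\Delta$ implies $(S_\tau z,S_\tau w)\in\Delta$.

**Assumption 1.** $G_{yd}$ has a bounded right inverse $G_{yd}^\dagger$.

**Assumption 2.** The linear span $\mathcal W$ of $\{w:(z,w)\in\Delta\}$ is dense in $\mathcal H$.

Assumption 1 holds whenever $d_i$ includes additive noise on $y_i$, with any nonzero weight. Assumption 2 excludes input directions that the coupling never uses.

**Problem 1.** Determine the infimum $\gamma_*(\Delta)\in[0,\infty]$ of all $\gamma\ge0$ such that
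$$\sum_i\|e_i\|^2\le\gamma^2\sum_i\|d_i\|^2 \tag{3}$$
for every trajectory on every unweighted graph.

### B. Source-Seeking Formations with Changing Links

Let $\mathcal F$ be a set of Borel functions $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$, at least one of which is nonzero. The *static coupling* generated by $\mathcal F$ consists of the pairs of signals in $\mathcal H$ with
$$w(t)=\chi(t)\varphi(z(t)),\qquad\varphi\in\mathcal F.$$
Each edge may have its own $\varphi$ and $\chi$. With $T\in[0,\infty]$ arbitrary, we call the links

- *fixed* if $\chi\equiv1$,
- *failing* if $\chi=1_{\{t<T\}}$,
- *joining* if $\chi=1_{\{t\ge T\}}$,
- *mixed* if $\chi$ may have either of the last two forms.

These couplings are time-invariant. They satisfy Assumption 2, because $\mathcal W$ contains the indicators of all bounded measurable sets.

Let $0<m<L$. Consider vehicles with scalar position $q_i$ and transfer function $G(s)=C_G(sI-A_G)^{-1}B_G$. All of them sense the field $\psi(q)=mq^2/2$, so that
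$$\dot\eta_i=A_G\eta_i+B_G(mq_i-u_i),\qquad q_i=C_G\eta_i,\qquad y_i=q_i+\frac{u_i}{L-m}. \tag{4}$$
They are coupled by (2), where $\mathcal F$ consists of nondecreasing Lipschitz functions.

The last equation in (4) attaches each vehicle to the network through a spring of stiffness $L-m$. Indeed, (2) reads $u=-\nabla V_t(y)$ for a convex sum $V_t$ of pair potentials. The algebraic loop therefore has the unique solution
$$u=-\nabla\tilde V_t(q),\qquad \tilde V_t(q)=\min_y\Big\{V_t(y)+\tfrac{L-m}{2}|y-q|^2\Big\}. \tag{5}$$
The Moreau envelope $\tilde V_t$ is convex and its gradient is $(L-m)$-Lipschitz. Hence the vehicles are driven by $\nabla f_t(q)$, where $f_t=m|q|^2/2+\tilde V_t\in\mathcal S(m,L)$ on every graph, with minimizer $0$. For fixed links, the $\mathcal S(m,L)$ analysis of [1] applies to these dynamics.

We call $\alpha$ a *size-independent rate* if there is a $\kappa$ such that $|\eta(t)|\le\kappa e^{-\alpha t}|\eta(0)|$ for every solution on every unweighted graph.

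**Problem 2.** Characterize the size-independent rates of (4) for each type of link.

## IV. Analysis: Size-Independent Performance (Problem 1)

### A. Exactness of the IQC Bound

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\gamma\ge0$. The following statements are equivalent.*

1. *Inequality (3) holds for every trajectory on every unweighted graph.*
2. *Inequality (3) holds for every trajectory on every weighted graph.*
3. *There is a bounded linear operator $M$ such that*
$$\langle Mz,w\rangle\ge0\qquad\forall(z,w)\in\Delta \tag{6}$$
*and such that a single agent satisfies*
$$\|e\|^2\le\gamma^2\|d\|^2+\langle My,u\rangle\qquad\forall u,d\in\mathcal H. \tag{7}$$

*If the data are time-invariant, $M$ can be chosen to be an LTI multiplier. In that case (7) is equivalent to*
$$\begin{bmatrix}G_{eu}&G_{ed}\end{bmatrix}^*\begin{bmatrix}G_{eu}&G_{ed}\end{bmatrix}\preceq
\begin{bmatrix}0&0\\0&\gamma^2I\end{bmatrix}+\operatorname{He}\begin{bmatrix}MG_{yu}&MG_{yd}\\0&0\end{bmatrix}$$
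*almost everywhere on $\operatorname{Re}s=-\alpha$.*

*Proof.* See Appendix C. ∎

The substance of the theorem is that 1) implies 3). If no multiplier exists, duality yields finitely many agent signals and edge signals whose products $u\otimes y$ and $w\otimes z$ balance and which violate (3). These signals do not yet form a trajectory of any network. We obtain one by placing agents at the lattice points of a large ball and letting their signals depend linearly on their location. All edges in one lattice direction then carry the same signal. The nonlinearity is thus evaluated only at the signals supplied by duality, and so it needs no regularity.

**Remark 1.** The theorem concerns bounds that are uniform over graphs of arbitrary degree. It does not assert exactness under a degree bound. Nor does it assert that one finite network is unstable when $\gamma_*=\infty$.

Trajectories have finite energy by definition. The homotopy argument of [2] shows that, under the usual well-posedness conditions, a multiplier also proves stability.

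**Lemma 2.** *Let Assumption 1 and statement 3) of Theorem 1 hold. Let $G_{yu}$ be causal, and let $\|y\|\le c(\|e\|+\|d\|)$ in (1) for some $c$. Suppose that each edge of a graph carries a causal operator of finite gain whose graph lies in $\Delta$, and write (2) as $u=-\mathcal N(y)$. If $I+\lambda G_{yu}\mathcal N$ has a causal inverse on locally square-integrable signals for all $\lambda\in[0,1]$, then the solution generated by any $d\in\mathcal H$ lies in $\mathcal H$ and satisfies (3).*

*Proof.* See Appendix C. ∎

### B. Multipliers of Static Couplings

Let $\mathbb M(\Delta)$ be the set of LTI multipliers that satisfy (6). For $H\ge0$ and a real measure $\mu$ on $\mathbb R\setminus\{0\}$, consider
$$M(s)=H-\int e^{-s\tau}d\mu(\tau), \tag{8}$$
$$\int d|\mu|\le H,\qquad\int e^{2\alpha\tau}d|\mu|(\tau)\le H. \tag{9}$$
Let $\sigma_0(z)=\min\{\max\{z-1,0\},1\}$. This is the characteristic of a slack tether with limited force.

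**Theorem 3.** *Let $\Delta$ be the static coupling generated by $\mathcal F$.*

1. *Suppose that all functions in $\mathcal F$ are nondecreasing and that $\sigma_0\in\mathcal F$. Then $\mathbb M(\Delta)$ consists exactly of the multipliers (8), (9) with $\mu\ge0$ that satisfy the restriction in Table I.*
2. *Suppose that $\alpha=0$, that all functions in $\mathcal F$ are odd and nondecreasing, and that one of them is bounded and nonzero. Then the same description holds without the condition $\mu\ge0$.*
3. *Suppose that $z\varphi(z)\ge0$ for all $z$ and all $\varphi\in\mathcal F$. If the links are mixed, or if some nonzero $\varphi\in\mathcal F$ vanishes outside a bounded interval, then $\mathbb M(\Delta)$ consists of the nonnegative constants.*

*Proof.* See Appendix C. ∎

**Table I.** Link behavior and multiplier classes.

| Links | Restriction on $\mu$ | Test |
|---|---|---|
| fixed | none | non-causal ZF |
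| failing | concentrated on $\tau>0$ | causal ZF |
| joining | concentrated on $\tau<0$ | anti-causal ZF |
| mixed | $\mu=0$ | static (circle criterion) |

**Remark 2.** The normalization in [1] amounts to $\int\max\{1,e^{2\alpha\tau}\}d\mu\le H$. It agrees with (9) if $\alpha=0$ or if $\mu$ is one-sided. Otherwise it is stricter. For $\mu=e^{-2\alpha}\delta_1+\delta_{-1}$ it requires $H\ge2$, whereas (9) requires only $H\ge1+e^{-2\alpha}$.

By Theorem 1, two time-invariant couplings with the same multipliers have the same worst-case performance. This gives the following comparisons.

**Corollary 4.** *Let the agent be time-invariant, with scalar $u$ and $y$, and let Assumption 1 hold.*

1. *For $\alpha=0$ and fixed links, every bounded, odd, nondecreasing $\varphi\ne0$ gives the same $\gamma_*$. This value is unchanged if each edge may carry its own odd nondecreasing function.*
2. *For $\alpha=0$ and fixed links, an increasing bijection $\varphi$ with $\varphi(0)=0$ gives the same $\gamma_*$ as $\varphi^{-1}$.*
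3. *If $\varphi\neq0$, $\varphi(0)=0$ and $z\varphi(z)\ge0$, then mixed links give the same $\gamma_*$ as links with arbitrary measurable $\chi(t)\in\{0,1\}$. This value is the best bound obtained with a constant $M\ge0$.*
4. *For the standard saturation and fixed links, the best bound (3) for differences of two trajectories equals the value in 3).*

*Proof.* See Appendix C. ∎

By item 3), one switch per link is as harmful as arbitrary switching. A dwell time imposed separately on each link therefore cannot improve the size-independent gain.

## V. Analysis: Source Seeking (Problem 2)

Let $A_m=A_G+mB_GC_G$. The transfer function from $u_i$ to $y_i$ in (4) is
$$\Gamma(s)=\frac{1}{L-m}\,\frac{1-LG(s)}{1-mG(s)}.$$
We say that *the test is feasible at $\alpha$* if $A_m+\alpha I$ is Hurwitz and there are $M\in\mathbb M(\Delta)$ and $\varepsilon>0$ such that
$$\operatorname{Re}\,[M(s)\Gamma(s)]\ge\varepsilon\quad\text{almost everywhere on }\operatorname{Re}s=-\alpha. \tag{10}$$
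For ZF multipliers, (10) is the strict frequency-domain form of the test in [1].

**Theorem 5.** *Consider the formations of Section III-B with any of the four types of link, and let $\alpha\ge0$.*

1. *If the test is feasible at $\alpha$, then $\alpha$ is a size-independent rate.*
2. *If some $\alpha'>\alpha$ is a size-independent rate, then the test is feasible at $\alpha$.*
3. *If $\sigma_0\in\mathcal F$, the test is the one named in Table I, with $\mu\ge0$ and the normalization (9). When it is feasible, $\mu$ can be chosen with density $\min\{1,e^{-2\alpha\tau}\}e^{-|\tau|}p_\pm(\tau)$ on $\pm\tau>0$, where $p_\pm$ are nonnegative polynomials.*

*Proof.* See Appendix C, and Appendix B for item 3). ∎

No noise is assumed in Theorem 5, and the single function $\mathcal F=\{\sigma_0\}$ is allowed. Item 3) shows that the basis functions of [1] lose nothing if their order is unrestricted.

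## VI. Example: Generic Vehicle Model

Consider the vehicle of [1, Section VI-C] with constant damping $\rho>0$, and let $\sigma_0\in\mathcal F$. Then
$$G(s)=-\frac1{s^2+\rho s},\qquad(L-m)\Gamma(s)=\frac{s^2+\rho s+L}{s^2+\rho s+m}.$$

*Mixed links.* By Theorem 5 and continuity in $\alpha$, a positive size-independent rate exists if and only if $(L-\omega^2)(m-\omega^2)+\rho^2\omega^2>0$ for all $\omega$. This is equivalent to $\sqrt L-\sqrt m<\rho$.

*Failing links.* Let $0<\alpha\le\rho/3$ and $P=m-\rho\alpha+\alpha^2>0$. Put $P'=P+L-m$ and $b=\rho-2\alpha\ge\alpha$. Then $A_m+\alpha I$ is Hurwitz. At $s=-\alpha+j\omega$, the real part of $(s+2\alpha)\Gamma(s)$ has the sign of
$$\alpha[(P'-\omega^2)(P-\omega^2)+b^2\omega^2]+b(L-m)\omega^2\ \ge\ \alpha[(\omega^2-P)^2+P(L-m)]>0.$$
The causal multiplier $M(s)=(s+2\alpha)/(s+a)$ satisfies (9) for $a>2\alpha$. For large $a$, it satisfies (10) on $\omega^2\le P'$. For $\omega\ge\sqrt{P'}$, $M$ lies in the open first quadrant, $\Gamma$ lies in the open fourth quadrant, and $M\Gamma\to1/(L-m)$. Hence $\alpha$ is a size-independent rate for every $L$.

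*Fixed links.* Exactness also gives upper bounds on the rate. Let $\alpha>0$, $s=-\alpha+jr\alpha$ with $r>0$, and
$$I_1=\int\sinh(\alpha\tau)e^{\alpha\tau}d\mu,\qquad I_2=\int(\cosh(\alpha\tau)-1)e^{\alpha\tau}d\mu.$$
Condition (9) gives $\operatorname{Re}M\ge|I_1|+I_2$. The inequality $|\sin rx-r\sinh x|\le(r^2+r)(\cosh x-1)$ then gives
$$|\operatorname{Im}M|\le r|I_1|+(r^2+r)I_2\le(r^2+r)\operatorname{Re}M.$$

Take $\rho=0.8$, $m=1$, $L=29$, $\alpha=0.38$ and $r=4$. Then $\Gamma(s)$ is a positive multiple of $(26.53+0.0608j)(-1.47-0.0608j)\approx-38.995-1.702j$. Since $38.995>20\cdot1.703$, no multiplier satisfies (10).

For these parameters, the supremum of the size-independent rates lies in $[4/15,\,0.38]$ for fixed or failing links, and no positive rate exists for mixed links. A value of about $0.39$ is reported in [1] for $L=29$ and $\rho(t)\in[0.8,1.2]$. A valid certificate for that value would also apply to the present networks, so the reported value appears to be a numerical artifact.

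## VII. Conclusions

For identical linear agents under Assumptions 1 and 2, every gain bound that holds on all undirected graphs has an IQC certificate involving one agent, whatever the coupling. The analysis thereby reduces to finding the multipliers of the coupling. For the static couplings considered here, the causality of the multiplier records whether links can fail or join. Exact conditions for graphs of bounded degree and for heterogeneously scheduled agents are not addressed.

## Appendix

### A. Supporting Lemmata

For an agent input $\xi=(u,d)$, write
$$U\xi=u,\qquad Y\xi=y,\qquad Q(\xi)=\gamma^2\|d\|^2-\|e\|^2.$$
Thus $Q$ is a bounded quadratic form, and (3) reads $\sum_iQ(\xi_i)\ge0$. By Assumption 1, the map
$$\Theta(u,y)=\big(u,\;G_{yd}^\dagger(y-G_{yu}u)\big)$$
is linear and bounded. For some constant $K$, it satisfies
$$U\Theta(u,y)=u,\qquad Y\Theta(u,y)=y,\qquad|Q(\Theta(u,y))|\le K(\|u\|^2+\|y\|^2). \tag{11}$$

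In both lemmata we assume statement 1) of Theorem 1. We are given agent inputs $\xi_1,\dots,\xi_n$, pairs $(z_k,w_k)\in\Delta$ and numbers $c_k>0$ for $k=1,\dots,p$. For $x\in\mathbb R^n$, put $\Xi x=\sum_jx_j\xi_j$.

**Lemma 6.** *Suppose that there are linearly independent $b_1,\dots,b_p\in\mathbb R^n$ with*
$$Y\Xi b_k=z_k\quad\forall k,\qquad U\Xi x=-\sum_kc_k(b_k^Tx)\,w_k\quad\forall x\in\mathbb R^n. \tag{12}$$
*Then $\sum_jQ(\xi_j)\ge0$.*

*Proof.* Extend the $b_k$ to a basis of $\mathbb R^n$. Let $X$ be the set of points with $|x|\le R$ in the lattice generated by this basis. All estimates below refer to $R\to\infty$.

*The graph.* Define
$$a_k(x)=\Big\lfloor\frac{c_k}{2}(R^2-|x|^2)\Big\rfloor\quad\text{if }x,\,x+b_k\in X,$$
and $a_k(x)=0$ otherwise. Choose a positive integer $J$ larger than all $a_k(x)$, and take $X\times(\mathbb Z/J\mathbb Z)$ as the vertex set. For every $k$, every vertex $(x,i)$ and every integer $0\le l<a_k(x)$, draw an edge from $(x+b_k,i+l)$ to $(x,i)$.

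The graph is simple, because the $b_k$ are independent and $a_k(x)<J$. The vertex $(x,i)$ has $a_k(x)$ incoming and $a_k(x-b_k)$ outgoing edges of type $k$.

*The trajectory.* Assign the force $w_k$ to every edge of type $k$. The total force at $(x,i)$ is then
$$u(x)=\sum_k\big(a_k(x)-a_k(x-b_k)\big)w_k.$$
Put $\delta(x)=u(x)-U\Xi x$, and give the agent at $(x,i)$ the input
$$\xi(x)=\Xi x+\Theta(\delta(x),0).$$
By (11), $U\xi(x)=u(x)$ and $Y\xi(x)=Y\Xi x$. By (12), the output difference along an edge of type $k$ is $z_k$. We therefore have an exact trajectory on an unweighted graph, and
$$\sum_{x\in X}Q(\xi(x))\ge0. \tag{13}$$

*The limit.* Let $\beta$ bound all $|b_k|$. If $|x|\le R-\beta$, then $x\pm b_k\in X$ and
$$a_k(x)-a_k(x-b_k)=\frac{c_k}{2}\big(|x-b_k|^2-|x|^2\big)+O(1)=-c_kb_k^Tx+O(1).$$
At these points $\|\delta(x)\|=O(1)$ by (12). At the remaining points, $a_k(x)$ and $a_k(x-b_k)$ are $O(R)$, so $\|\delta(x)\|=O(R)$.

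By convergence of Riemann sums, the uniform distribution on $X/R$ tends to the uniform distribution on the unit ball. The remaining points are therefore a vanishing fraction of $X$, and
$$\frac1{|X|}\sum_{x\in X}\|\delta(x)\|^2=o(R^2),\qquad\frac1{|X|}\sum_{x\in X}xx^T=\frac{R^2}{n+2}I+o(R^2).$$
Since $Q$ is a bounded quadratic form, the Cauchy–Schwarz inequality gives
$$\frac1{|X|}\sum_{x\in X}Q(\xi(x))=\frac1{|X|}\sum_{x\in X}Q(\Xi x)+o(R^2)=\frac{R^2}{n+2}\sum_jQ(\xi_j)+o(R^2).$$
Together with (13), this proves the claim. ∎

**Lemma 7.** *Suppose that $U\xi_j\in\mathcal W$ for all $j$ and that*
$$\sum_jU\xi_j\otimes Y\xi_j+\sum_kc_k\,w_k\otimes z_k=0. \tag{14}$$
*Then $\sum_jQ(\xi_j)\ge0$.*

*Proof.* Let $0<\epsilon<1$. We enlarge the data until Lemma 6 applies, changing $\sum_jQ(\xi_j)$ by only $O(\epsilon^2)$.

First add finitely many pairs $(z,w)\in\Delta$, chosen independently of $\epsilon$, so that every $U\xi_j$ lies in the span of the $w_k$. Give each new pair the weight $\epsilon^2$, and compensate for it with the new agent input $\Theta(-\epsilon w,\epsilon z)$. Next add the agent input $\Theta(0,\epsilon z_k)$ for every $k$. Identity (14) is preserved. Now the range of $U\Xi$ lies in the span of the $w_k$, and every $z_k$ lies in the range of $Y\Xi$.

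We can thus choose $b_k'\perp\ker Y\Xi$ with $Y\Xi b_k'=z_k$. Since $c_k>0$, we can also choose $b_k''$ with $U\Xi x=-\sum_kc_k(x^Tb_k'')w_k$ for all $x$. Let $\Pi$ be the orthogonal projection onto $\ker Y\Xi$, and put $b_k=b_k'+\Pi b_k''$.

The first identity in (12) holds by construction. The second holds for $x\in\ker Y\Xi$, where $x^Tb_k=x^Tb_k''$. Every vector orthogonal to this kernel has the form $x=(Y\Xi)^*v$, and for such a vector (14) gives
$$U\Xi x=\sum_j\langle Y\xi_j,v\rangle U\xi_j=-\sum_kc_k\langle z_k,v\rangle w_k=-\sum_kc_k(b_k^Tx)w_k.$$
Hence (12) holds for all $x$.

Finally, add the agent input $\Theta(-\epsilon c_kw_k,0)$ for every $k$. Replace $b_k$ by $(b_k,\epsilon\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector. This preserves (12) and makes the $b_k$ linearly independent.

By (11), all added inputs together contribute $O(\epsilon^2)$ to the sum of the values of $Q$. Apply Lemma 6 and let $\epsilon\to0$. ∎

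### B. Parameterization of the Multipliers

We prove item 3) of Theorem 5. Its first assertion is item 1) of Theorem 3. For the second, let $M$ satisfy (8)–(10) with $\mu\ge0$.

Replace $H$ by $H+\theta$ for a small $\theta>0$, and restrict $\mu$ to a large compact subset of $\mathbb R\setminus\{0\}$. This changes $M$ uniformly by an arbitrarily small amount, so (10) persists with a smaller $\varepsilon$.

Next convolve $\mu$ with the uniform probability density on $[-\delta,\delta]$, and call the resulting multiplier $M_\delta$. For small $\delta$, the restriction in Table I is preserved and both integrals in (9) are at most $H+\theta/2$. By the Cauchy–Schwarz inequality,
$$\operatorname{Re}M_\delta\ge\theta/2,\qquad|M_\delta|\le2(H+\theta)\qquad\text{on }\operatorname{Re}s=-\alpha.$$
Since $\Gamma(\infty)>0$, a bound of the form (10) holds outside a compact frequency interval that does not depend on $\delta$. On that interval $M_\delta$ converges uniformly as $\delta\to0$. Hence (10) holds for small $\delta$.

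Write the new density as $\min\{1,e^{-2\alpha\tau}\}h(\tau)$, with $h\ge0$ integrable. By completeness of the Laguerre functions, $\sqrt h$ is, on each half-line, an $\mathcal L_2$ limit of polynomials multiplied by $e^{-|\tau|/2}$. We use the zero polynomial on any half-line where $h$ vanishes. Squaring gives approximations $\tilde h$ of the required form with $\int|h-\tilde h|\to0$. The integrals in (9) and the values of the multiplier on $\operatorname{Re}s=-\alpha$ change by at most $\int|h-\tilde h|$, so (9) and (10) persist. ∎

### C. Proofs

**Proof of Theorem 1.** Clearly 2) implies 1). If 3) holds, then by (2) and (6)
$$\sum_i\langle My_i,u_i\rangle=-\sum_{(i,j)\in\mathcal E}c_{ij}\langle M(y_i-y_j),w_{ij}\rangle\le0.$$
Summing (7) over the agents gives 2).

Now assume 1). Let $\mathcal T$ be the vector space spanned by the operators $u\otimes y$ with $u\in\mathcal W$ and $y\in\mathcal H$. For $T\in\mathcal T$, define
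$$\pi(T)=\inf\Big\{\sum_jQ(\xi_j):\ T=\sum_jU\xi_j\otimes Y\xi_j+\sum_kc_k\,w_k\otimes z_k\Big\}.$$
The infimum is over finite, possibly empty, families with $U\xi_j\in\mathcal W$, $c_k>0$ and $(z_k,w_k)\in\Delta$.

Representing $u\otimes y$ by $\Theta(tu,y/t)$ and optimizing over $t>0$ gives
$$\pi(u\otimes y)\le2K\|u\|\|y\|. \tag{15}$$
In particular, every $T\in\mathcal T$ has a representation. Combining any representation of $T$ with a fixed representation of $-T$ and applying Lemma 7 shows that $\pi(T)>-\infty$. Lemma 7 also gives $\pi(0)=0$.

The function $\pi$ is subadditive, since representations can be concatenated. It is positively homogeneous, since $\xi_j$ can be scaled by $\sqrt t$ and $c_k$ by $t$. The Hahn–Banach theorem therefore provides a linear functional $\ell\le\pi$ on $\mathcal T$.

By (15), applied to $\pm u$, the bilinear form $-\ell(u\otimes y)$ is bounded. By Assumption 2, it extends to a form $\langle My,u\rangle$ with $\|M\|\le2K$. For $(z,w)\in\Delta$, we have $\ell(w\otimes z)\le\pi(w\otimes z)\le0$, which is (6). For $\xi=(u,d)$ with $u\in\mathcal W$, we have $\ell(U\xi\otimes Y\xi)\le Q(\xi)$, which is (7). Continuity extends (7) to all $u$.

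Finally, let the data be time-invariant. The operators of norm at most $2K$ that satisfy (6) and (7) form a nonempty convex set, which is compact in the weak operator topology. The maps $\tilde S_\tau=e^{-\alpha\tau}S_\tau$ are isometries of $\mathcal H$, and they preserve $Q$. Moreover,
$$\langle M\tilde S_\tau z,\tilde S_\tau w\rangle=e^{-2\alpha\tau}\langle MS_\tau z,S_\tau w\rangle\ge0\qquad\forall(z,w)\in\Delta.$$
Hence the commuting continuous affine maps $M\mapsto\tilde S_\tau^*M\tilde S_\tau$ preserve this set. By the Markov–Kakutani theorem, they have a common fixed point.

The bilinear form of the fixed point extends by shifting to all signals whose support is bounded on the left. By density it extends to $\mathcal L_2(\mathbb R,e^{2\alpha t}dt)$, where it defines an LTI multiplier. Inequality (7) extends in the same way, and Parseval's theorem gives its frequency-domain form. ∎

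**Proof of Lemma 2.** Put $F_\lambda=I+\lambda G_{yu}\mathcal N$. Any $y\in\mathcal H$ belongs to a trajectory of the network with weights scaled by $\lambda$ and with disturbance $d=G_{yd}^\dagger F_\lambda y$. The implication from 3) to 2) in Theorem 1 thus gives $\|y\|\le C\|F_\lambda y\|$, with $C$ independent of $\lambda$.

Suppose that $F_\lambda^{-1}$ maps $\mathcal H$ into $\mathcal H$, as it does for $\lambda=0$. By causality, the last estimate then holds on every finite horizon. Let $g$ be the gain of $G_{yu}\mathcal N$. If $F_{\lambda'}y=v\in\mathcal H$, then
$$\|1_{[0,T]}y\|\le C\|v\|+Cg|\lambda'-\lambda|\,\|1_{[0,T]}y\|\qquad\forall T.$$
So $y\in\mathcal H$ whenever $Cg|\lambda'-\lambda|<1$. Finitely many steps reach $\lambda=1$. The solution is then a trajectory and satisfies (3). ∎

**Proof of Theorem 3.**

*Validity of the multipliers.* Nonnegative constants clearly satisfy (6). For items 1) and 2), note first that (9) implies $\int e^{\alpha\tau}d|\mu|\le H$, so $M$ is bounded. Let
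$$\Phi(z)=\int_0^z\varphi,\qquad\Psi(z)=z\varphi(z)-\Phi(z).$$
Both functions are nonnegative. Convexity of $\Phi$ gives $z'\varphi(z)\le\Phi(z')+\Psi(z)$. If $\varphi$ is odd, the same bound holds for $-z'\varphi(z)$.

Put $I_\Phi=\int e^{2\alpha t}\chi\Phi(z)\,dt$ and define $I_\Psi$ likewise, so that $I_\Phi+I_\Psi=\langle z,w\rangle$. By Table I, $\chi(t+\tau)\le\chi(t)$ for all $t$ and $|\mu|$-almost all $\tau$. For such $\tau$,
$$\int e^{2\alpha t}\chi(t)\Phi(z(t-\tau))\,dt\le e^{2\alpha\tau}I_\Phi.$$
Consequently,
$$\langle\mu*z,w\rangle\le I_\Phi\int e^{2\alpha\tau}d|\mu|+I_\Psi\int d|\mu|\le H\langle z,w\rangle,$$
which is (6).

*Necessity of (8) and (9).* Let $M\in\mathbb M(\Delta)$. By shift invariance, we may test (6) with any bounded, compactly supported $z$ on $\mathbb R$. Every type of link allows $\chi\equiv1$. We first show that every bounded measurable set $A$ satisfies
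$$\int_{\mathbb R\setminus A}e^{2\alpha t}|M1_A|\,dt\le\langle M1_A,1_A\rangle. \tag{16}$$
Let $B$ be bounded, measurable and disjoint from $A$, and let $\lambda\to\infty$ in the following tests.

- In case 1), use $\sigma_0$. The input $z=2\cdot1_B-\lambda1_A$ has output $1_B$, so $\langle M1_A,1_B\rangle\le0$. Thus $M1_A\le0$ outside $A$. The input $z=2\cdot1_B+\lambda1_A$ has output $1_A+1_B$, so $\langle M1_A,1_A+1_B\rangle\ge0$.
- In case 2), use the bounded nonzero function $\varphi$. Let $g=-1_B\operatorname{sign}(M1_A)$ and $z=\lambda^21_A+\lambda g$. Then $z/\lambda^2\to1_A$ and $\varphi(z)\to\varphi(\infty)(1_A+g)$, so $\langle M1_A,1_A+g\rangle\ge0$.

In both cases, letting $B$ exhaust $\mathbb R\setminus A$ gives (16).

By (16) and the Cauchy–Schwarz inequality on $A$,
$$\int e^{2\alpha t}|M1_A|\,dt\le2\|M\|\int_Ae^{2\alpha t}dt.$$
By linearity on simple functions, $M$ is bounded on $\mathcal L_1(\mathbb R,e^{2\alpha t}dt)$. A bounded shift-invariant operator on $\mathcal L_1(\mathbb R)$ is convolution with a finite measure [19, Ch. I, Sec. 3]. Applying this to $e^{2\alpha t}Me^{-2\alpha t}$ shows that $M$ acts on compactly supported signals by convolution with a measure $H\delta_0-\mu$, where $\mu(\{0\})=0$.

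Take $A=[0,\epsilon]$ in (16), divide by $\epsilon$, and let $\epsilon\to0$. The right side tends to $H$. The functions $\epsilon^{-1}M1_A$ converge vaguely to $H\delta_0-\mu$. Lower semicontinuity of the total variation gives $\int e^{2\alpha\tau}d|\mu|\le H$. This is (9) in case 2), where $\alpha=0$.

In case 1), the same limit shows that $\mu\ge0$. Moreover, for $A\subset B$ the input $z=1_B+\epsilon1_A$ has output $\sigma_0(z)=\epsilon1_A$. Letting $\epsilon\to0$ gives $\langle M1_B,1_A\rangle\ge0$. Letting $B$ increase to $\mathbb R$ gives $\mu(\mathbb R)\le H$.

*Necessity of Table I.* Choose $\varphi\in\mathcal F$ and $\theta$ with $\varphi(\theta)\ne0$. Suppose that $\chi=1$ on $A$ and $\chi=0$ on $B$. The input $z=\theta1_A+\lambda1_B$ has output $\varphi(\theta)1_A$ for every $\lambda\in\mathbb R$. Letting $\lambda\to\pm\infty$ gives
$$\langle M1_B,1_A\rangle=0. \tag{17}$$
For failing links, (17) holds whenever $B$ lies after $A$, so $M$ is causal. For joining links, it holds whenever $B$ lies before $A$, so $M$ is anti-causal. For mixed links both conclusions hold.

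*Item 3).* For mixed links, (17) holds for all disjoint bounded intervals. The same is true if $\varphi$ vanishes outside a bounded interval, by the same test with $\chi\equiv1$ and large $|\lambda|$. Then $M1_B$ vanishes outside $B$ for every interval $B$, so $M$ is multiplication by a function. Shift invariance makes this function constant. The input $z=\theta1_A$ shows that the constant is nonnegative. ∎

**Proof of Corollary 4.** By Theorem 1, $\gamma_*$ depends on these couplings only through $\mathbb M(\Delta)$.

Item 1) follows from item 2) of Theorem 3. Item 3) follows from item 3) of Theorem 3, since nonnegative constants satisfy (6) for arbitrary $\chi$.

For item 2), shifting and truncation extend (6) to all pairs $w=\varphi(z)$ in $\mathcal L_2(\mathbb R)$. This set is invariant under time reversal, and time reversal turns a real scalar LTI multiplier into its adjoint. Hence $\langle Mz,w\rangle\ge0$ on this set if and only if $\langle Mw,z\rangle\ge0$ on it. The latter is (6) for $\varphi^{-1}$.

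For item 4), let $\Delta$ be the graph of the saturation. Differences of trajectories are trajectories for the coupling $\Delta-\Delta$. Conversely, the proof of Theorem 1 uses statement 1) only for the trajectories of Lemma 6. It therefore suffices to show that those trajectories, built for $\Delta-\Delta$, are such differences.

Choose $(z_k',w_k')\in\Delta$ with $(z_k'+z_k,w_k'+w_k)\in\Delta$. Since the $b_k$ are independent, there is a linear map $y'$ on $\mathbb R^n$ with $y'(b_k)=z_k'$. Let $u'(x)$ be the total force produced by the edge forces $w_k'$, and put $\xi'(x)=\Theta(u'(x),y'(x))$. Then both $\xi'$ and $\xi'+\xi$ are trajectories for $\Delta$. The best bound for differences is thus $\gamma_*(\Delta-\Delta)$.

Finally, $\Delta-\Delta$ contains the pairs used to derive (17) for mixed links: take a base input that is zero outside $B$ and sufficiently large on $B$. Its multipliers are therefore nonnegative constants, and all of these satisfy (6) by monotonicity. ∎

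**Proof of Theorem 5.** Add a disturbance $d_i$ to the last equation of (4), and take $e_i=u_i$. If $A_m+\alpha I$ is Hurwitz, this defines an agent (1) with $G_{yu}=\Gamma$ and $G_{yd}=I$. By (5), $u=-\nabla\tilde V_t(q+d)$. The closed loop is therefore well posed for all weights. Its vector field is Lipschitz in $(\eta,d)$, with a constant that does not depend on the network.

*Item 1).* Scale $M$ so that (10) holds with $\varepsilon=2$. Then
$$\langle My,u\rangle\ge2\|u\|^2-\|M\|\|d\|\|u\|,$$
so (7) holds with $\gamma=\|M\|/2$. By Lemma 2, $\|u\|\le\gamma\|d\|$ on every graph.

An initial state acts as the disturbance $d_i(t)=C_Ge^{A_mt}\eta_i(0)$. Hence $\|u\|\le C|\eta(0)|$ with $C$ independent of the graph. Variation of constants and the Cauchy–Schwarz inequality now give $|\eta(t)|\le\kappa e^{-\alpha t}|\eta(0)|$.

*Item 2).* The graph with one vertex shows that $A_m+\alpha I$ is Hurwitz. Let $\kappa$ be the constant for the rate $\alpha'$, and choose $T$ with $\theta=\kappa e^{-(\alpha'-\alpha)T}<1$.

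Consider a solution with $\eta(0)=0$ and $d\in\mathcal H$. Put
$$a_k=e^{\alpha kT}|\eta(kT)|,\qquad\delta_k=\|1_{[kT,(k+1)T]}d\|.$$
Each type of link is preserved when the time origin is moved forward. We may therefore compare $\eta$ with the undisturbed solution that starts from $\eta(kT)$ at time $kT$. Grönwall's inequality gives
$$a_{k+1}\le\theta a_k+C\delta_k,\qquad\sup_{t\in[kT,(k+1)T]}e^{\alpha t}|\eta(t)|\le C(a_k+\delta_k),$$
with $C$ independent of the network. Since $a_0=0$ and $\theta<1$, we obtain $\|\eta\|\le C'\|d\|$. Together with $|u|\le(L-m)|q+d|$, this gives (3) with one finite $\gamma$ for all unweighted graphs.

Theorem 1 provides $M\in\mathbb M(\Delta)$ that satisfies (7). Setting $d=0$ gives $\langle M\Gamma u,u\rangle\ge\|u\|^2$, which is (10).

Item 3) is proved in Appendix B. ∎
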